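\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{A\!\!}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\hH}{\hat{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Analysis of Biased Stochastic Approximation\\
via a Clipped Poisson Corrector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karimi, Miasojedow, Moulines and Wai (2019) gave a non-asymptotic bound for
biased stochastic approximation with state-dependent Markov noise and a
non-convex Lyapunov function. We derive their theorem, with its explicit
constants, by summing a single one-step descent inequality. The idea is to
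shift the usual Poisson corrector and clip it to a bounded non-negative
interval. Non-negativity removes the differences of step sizes from the
analysis, and boundedness removes the need to estimate boundary terms.
The proof also gives more: both conditions on how fast the step sizes may
decrease can be dropped, and no constant becomes larger.
\end{abstract}

\noindent\textbf{Keywords:} biased stochastic approximation, state-dependent
Markov chain, non-convex optimization, perturbed Lyapunov function

\section{Introduction}

A stochastic approximation (SA) scheme \citep{RM} searches for a root of a
mean field $h$ by running the recursion
\begin{equation}\label{eq:sa}
\eta_{k+1}=\eta_k-\gamma_{k+1}H_{\eta_k}(X_{k+1}),\qquad k\ge0 .
\end{equation}
The iterates lie in a set $\cH\subset\R^d$, the step sizes $\gamma_k>0$ are
deterministic, and the data $X_k$ take values in a measurable space $\X$.
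The noise is
\[
e_{k+1}:=H_{\eta_k}(X_{k+1})-h(\eta_k).
\]
When the noise is a martingale difference sequence, the non-convex analysis of
\eqref{eq:sa} is very short \citep{GL}. One shows that a smooth Lyapunov
function $V$ decreases in conditional mean up to a small error, and one sums
over the iterations.

In reinforcement learning and other applications, $X_{k+1}$ is instead drawn
from a Markov kernel $P_{\eta_k}(X_k,\cdot)$ that depends on the iterate.
The noise is then not conditionally centered, and the descent inequality for
$V$ fails. The main theorem of \citet[Theorem~2]{KMMW} states that a bound of
the same form holds nonetheless. Its proof inserts the solution of the Poisson
equation, sums by parts, and treats five resulting terms in turn. A classical
alternative is to add a Poisson corrector to $V$ \citep{Kus,KY,LXZ}. This is
tidier, but the corrector has no sign and may be unbounded. One must therefore
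still estimate a term created by the change of step size, as well as the
corrector at both ends of the trajectory.

We show that these estimates can be avoided. The contributions are as follows.
\begin{enumerate}
\item We construct a \emph{bounded, non-negative} perturbation of $V(\eta_k)$
that obeys the same descent inequality as in the martingale case
(Lemma~\ref{lem:drift}). Summing that inequality proves the theorem of
\citet{KMMW}, which appears below as Corollary~\ref{cor:kmmw}.
\item The proof applies to every non-increasing sequence of sufficiently small
step sizes (Theorem~\ref{thm:markov}). The hypotheses
$\gamma_k\le a\gamma_{k+1}$ and $\gamma_k-\gamma_{k+1}\le a'\gamma_k^2$ of the
original theorem are not needed.
\end{enumerate}
The proofs rely on no result from the literature.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\cF_k$ for the $\sigma$-field
generated by $\eta_0,X_0,\dots,X_k$, and $\E_k$ for $\E[\,\cdot\mid\cF_k]$.
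For a Markov kernel $P$, we set $Pf(x)=\int f(y)P(x,\mathrm{d}y)$. Functions
and kernels indexed by $\eta$ are jointly measurable in $(\eta,x)$.
Throughout,
\[
g_k:=\nabla V(\eta_k),\qquad r_k:=\|h(\eta_k)\| .
\]

\section{The SA Scheme and Its Convergence}

The assumptions and their numbering are those of \citet{KMMW}. Each
inequality is required for all $\eta,\eta'\in\cH$ and $x\in\X$.

\begin{assumption}\label{A1}
$\|h(\eta)\|^2\le c_0+c_1\ip{\nabla V(\eta)}{h(\eta)}$, where $c_0\ge0$ and
$c_1>0$.
\end{assumption}
\begin{assumption}\label{A2}
$\|\nabla V(\eta)\|\le d_0+d_1\|h(\eta)\|$, where $d_0\ge0$ and $d_1>0$.
\end{assumption}
\begin{assumption}\label{A3}
$V$ is $L$-smooth: $\|\nabla V(\eta')-\nabla V(\eta)\|\le L\|\eta'-\eta\|$.
\end{assumption}
\noindent
As in \citet{KMMW}, smoothness is understood to include the bound
\begin{equation}\label{eq:quad}
V(\eta')\le V(\eta)+\ip{\nabla V(\eta)}{\eta'-\eta}+\tfrac L2\|\eta'-\eta\|^2,
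\end{equation}
which is automatic if $\cH$ is convex or if $\nabla V$ is $L$-Lipschitz on
$\R^d$.

Given a horizon $n$, the output is $\eta_N$, where $N$ is independent of the
trajectory and
\begin{equation}\label{eq:N}
\mathbb{P}(N=\ell)=\frac{\gamma_{\ell+1}}{\sum_{k=0}^n\gamma_{k+1}},
\qquad \ell=0,\dots,n .
\end{equation}
The bounds involve $V_{0,n}:=\E[V(\eta_0)-V(\eta_{n+1})]$ and are asserted
whenever this expectation is defined.

\paragraph{Case 1. Martingale Difference Noise.}
This case is known \citep[Theorem~1]{KMMW}. We recall it because its proof is
the model for the Markov case.

\begin{assumption}\label{A4}
$\E_k[e_{k+1}]=0$ and $\E_k[\|e_{k+1}\|^2]\le\sigma_0^2+\sigma_1^2r_k^2$ for all
$k\ge0$.
\end{assumption}

\begin{theorem}\label{thm:mart}
Assume A\ref{A1}, A\ref{A3}, A\ref{A4} and $2c_1L(1+\sigma_1^2)\gamma_k\le1$
for all $k\ge1$. Then
\[
\E[\|h(\eta_N)\|^2]\le
\frac{2c_1\big(V_{0,n}+\sigma_0^2L\sum_{k=0}^n\gamma_{k+1}^2\big)}
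{\sum_{k=0}^n\gamma_{k+1}}+2c_0 .
\]
\end{theorem}

\paragraph{Case 2. State-dependent Markov Noise.}
Now let the conditional law of $X_{k+1}$ given $\cF_k$ be
$P_{\eta_k}(X_k,\cdot)$ for every $k\ge0$, and let $h(\eta)$ be the mean of
$H_\eta$ under the stationary distribution of $P_\eta$.

\begin{assumption}\label{A5}
A measurable function $\hH$ solves the Poisson equation
$\hH_\eta(x)-P_\eta\hH_\eta(x)=H_\eta(x)-h(\eta)$.
\end{assumption}
\begin{assumption}\label{A6}
$\|\hH_\eta(x)\|\le L_0$, $\|P_\eta\hH_\eta(x)\|\le L_0$, and
$\|P_{\eta'}\hH_{\eta'}(x)-P_\eta\hH_\eta(x)\|\le L_1\|\eta'-\eta\|$.
\end{assumption}
\begin{assumption}\label{A7}
$\|H_\eta(x)-h(\eta)\|\le\sigma$.
\end{assumption}
\noindent
Here $L_0,L_1$ stand for the constants $L_{PH}^{(0)},L_{PH}^{(1)}$ of
\citet{KMMW}. Set
\begin{align*}
\bar C_h&:=L_1(d_0+d_1+d_1\sigma)+L_0(L+d_1),\\
C_\gamma&:=L_1(d_0+d_0\sigma+d_1\sigma)+LL_0(1+\sigma),\\
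\bar C_0&:=L_0(2d_0\gamma_1+d_1).
\end{align*}

\begin{theorem}\label{thm:markov}
Assume A\ref{A1}--A\ref{A3} and A\ref{A5}--A\ref{A7}. If the step sizes are
non-increasing and $2c_1(L+\bar C_h)\gamma_1\le1$, then
\begin{equation}\label{eq:main}
\E[\|h(\eta_N)\|^2]\le
\frac{2c_1\big(V_{0,n}+\bar C_0+(\sigma^2L+C_\gamma)
\sum_{k=0}^n\gamma_{k+1}^2\big)}{\sum_{k=0}^n\gamma_{k+1}}+2c_0 .
\end{equation}
\end{theorem}

The original statement is a special case.

\begin{corollary}[Theorem~2 of \citealp{KMMW}]\label{cor:kmmw}
Assume A\ref{A1}--A\ref{A3} and A\ref{A5}--A\ref{A7}. Suppose that, for some
$a,a'>0$ and all $k\ge1$,
\begin{equation}\label{eq:old}
\gamma_{k+1}\le\gamma_k\le a\gamma_{k+1},\qquad
\gamma_k-\gamma_{k+1}\le a'\gamma_k^2,\qquad
2c_1(L+C_h)\gamma_1\le1,
\end{equation}
where
$C_h:=L_1\big(d_0+\frac{d_1}{2}(a+1)+ad_1\sigma\big)+L_0\big(L+d_1(1+a')\big)$.
Then \eqref{eq:main} holds with $\bar C_0$ replaced by
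\[
C_{0,n}:=L_0\big((1+d_0)(\gamma_1-\gamma_{n+1})
+d_0(\gamma_1+\gamma_{n+1})+2d_1\big).
\]
\end{corollary}
\begin{proof}
The first condition in \eqref{eq:old} forces $a\ge1$. Hence
\[
C_h-\bar C_h=L_1d_1(a-1)(\tfrac12+\sigma)+L_0d_1a'\ge0,\qquad
C_{0,n}-\bar C_0=L_0(\gamma_1-\gamma_{n+1}+d_1)\ge0,
\]
and Theorem~\ref{thm:markov} gives the claim.
\end{proof}

\paragraph{Related Studies}
The use of the Poisson equation in SA is classical \citep{BMP}.
\citet{TD} applied it to biased gradient search, and \citet{AL} to constrained
non-convex problems. The five terms $A_1,\dots,A_5$ of \citet[Lemma~2]{KMMW}
are a martingale ($A_1$), two Lipschitz errors ($A_2,A_3$), a sum over
step-size differences ($A_4$) and a boundary term ($A_5$). Our proof keeps the
Poisson identity behind $A_1$ and the Lipschitz estimate behind $A_2+A_3$,
each used for a single step. The terms $A_4$ and $A_5$ give way to the
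pointwise inequality \eqref{eq:size}. There is no summation by parts, and no
product $r_kr_{k-1}$ has to be split and re-indexed.\footnote{As printed, the
estimate of $A_4$ in \citet{KMMW} uses $d_1r\le1+d_1r^2$, which fails at
$r=1/2$ if $d_1>4$. Corollary~\ref{cor:kmmw} shows that the constants they
state are nevertheless valid for every $d_1$.}

Adding a corrector to $V$ is Kushner's perturbed Lyapunov function method
\citep{Kus,KY}. The closest recent work that we know is \citet{LXZ}, which
treats contractive mean fields and a fixed kernel; see also \citet{AMZ}.
\citet{LXZ} use the unclipped corrector and add a multiple of the squared step
size, so that the whole potential is non-negative. Their drift inequality
retains the difference of consecutive step sizes as an error term. Another
route corrects the iterates instead of $V$ \citep{Liang,LLZ}, and its residual
also depends on the change of step size. The step that we have not seen
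elsewhere is to clip the corrector, so that the corrector itself is
non-negative and bounded.

\subsection{Convergence Analysis}

We may assume that $\eta_0$ is bounded, which makes every term below
integrable; this routine reduction is in Appendix~\ref{app:int}.
From \eqref{eq:quad}, A\ref{A1} and $\frac12\|u+v\|^2\le\|u\|^2+\|v\|^2$,
\begin{equation}\label{eq:descent}
V(\eta_{k+1})-V(\eta_k)\le
-\frac{\gamma_{k+1}}{c_1}(r_k^2-c_0)-\gamma_{k+1}\ip{g_k}{e_{k+1}}
+L\gamma_{k+1}^2\big(r_k^2+\|e_{k+1}\|^2\big).
\end{equation}
In both cases we exhibit a process $W_k$ and a constant $K$ such that
\begin{equation}\label{eq:drift}
\E_k[W_{k+1}]\le W_k-\frac{\gamma_{k+1}}{2c_1}(r_k^2-2c_0)+K\gamma_{k+1}^2 .
\end{equation}
Taking expectations, summing over $k=0,\dots,n$ and using \eqref{eq:N} then
gives
\begin{equation}\label{eq:sum}
\E[\|h(\eta_N)\|^2]\le
\frac{2c_1\big(\E[W_0-W_{n+1}]+K\sum_{k=0}^n\gamma_{k+1}^2\big)}
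{\sum_{k=0}^n\gamma_{k+1}}+2c_0 .
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:mart}}
Apply $\E_k$ to \eqref{eq:descent}. By A\ref{A4} and the bound on the step
sizes, \eqref{eq:drift} holds with $W_k=V(\eta_k)$ and $K=\sigma_0^2L$.
Then \eqref{eq:sum} is the claim. \qed

\paragraph{Proof of Theorem~\ref{thm:markov}}
The usual corrector is $-\phi$, where
$\phi_\eta(x):=\ip{\nabla V(\eta)}{P_\eta\hH_\eta(x)}$. We shift it by
$B:=L_0\big(d_0+\frac{d_1}{2\gamma_1}\big)$ and clip the result to $[0,2B]$:
\begin{equation}\label{eq:W}
\psi_\eta(x):=\min\big\{2B,\max\{0,\,B-\phi_\eta(x)\}\big\},\qquad
W_k:=V(\eta_k)+\gamma_{k+1}\psi_{\eta_k}(X_k).
\end{equation}
Because $\psi\ge0$, lowering the step size can only lower $W_k$. Clipping does
not enlarge increments. It is active only when $r_k$ is large, and the
negative drift in \eqref{eq:descent} then pays for it. These observations give
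the following lemma, proved in Appendix~\ref{app:drift}.

\begin{lemma}\label{lem:drift}
Under the hypotheses of Theorem~\ref{thm:markov}, the process \eqref{eq:W}
satisfies \eqref{eq:drift} with $K=\sigma^2L+C_\gamma$.
\end{lemma}

\noindent
Since $0\le W_k-V(\eta_k)\le2B\gamma_1=\bar C_0$, we have
$\E[W_0-W_{n+1}]\le V_{0,n}+\bar C_0$. Thus \eqref{eq:sum} implies
\eqref{eq:main}. \qed

\section{Application to Step-size Schedules}

Theorem~\ref{thm:markov} yields the rate $\mathcal{O}(c_0+\log n/\sqrt n)$ for
small non-increasing step sizes of order $1/\sqrt k$, however irregularly they
decrease.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:markov}, suppose that $V\ge V_\star$ on
$\cH$ and that $\gamma_1/\sqrt k\le\gamma_k\le\kappa\gamma_1/\sqrt k$ for all
$k\ge1$. Then
\[
\E[\|h(\eta_N)\|^2]\le
\frac{2c_1\big(\E[V(\eta_0)]-V_\star+\bar C_0
+\kappa^2\gamma_1^2(\sigma^2L+C_\gamma)(1+\log(n+1))\big)}
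{\gamma_1\sqrt{n+1}}+2c_0 .
\]
\end{corollary}
\begin{proof}
In \eqref{eq:main}, use $V_{0,n}\le\E[V(\eta_0)]-V_\star$, and then
$\sum_{k=1}^{n+1}k^{-1}\le1+\log(n+1)$ and
$\sum_{k=1}^{n+1}k^{-1/2}\ge\sqrt{n+1}$.
\end{proof}

Two examples show what is gained over \eqref{eq:old}. The halving schedule
$\gamma_k=\gamma_12^{-\lfloor\log_4k\rfloor}$ is covered with $\kappa=2$,
although it admits no finite $a'$. For $\gamma_k=\gamma_1/\sqrt k$, condition
\eqref{eq:old} requires $a'\gamma_1\ge1-1/\sqrt2$ and
$2c_1L_0d_1a'\gamma_1\le1$. It can therefore hold only if
$c_1d_1L_0\le1+1/\sqrt2$, no matter how small $\gamma_1$ is.
Corollary~\ref{cor:rate} has no such restriction.

\section{Conclusion}

Once the Poisson corrector is shifted and clipped, biased SA with
state-dependent Markov noise satisfies the same one-step descent inequality as
SA with martingale noise. The bound of \citet{KMMW} follows by summation, and
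the step sizes need only be small and non-increasing.

\appendix

\section{Details of the Analysis}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

Fix $k$ and write $\gamma=\gamma_{k+1}$ and $r=r_k$. Since $\psi\ge0$ and
$\gamma_{k+2}\le\gamma$,
\begin{equation}\label{eq:mono}
W_{k+1}-W_k\le V(\eta_{k+1})-V(\eta_k)
+\gamma\big(\psi_{\eta_{k+1}}(X_{k+1})-\psi_{\eta_k}(X_k)\big).
\end{equation}
We move the two arguments of $\psi$ one at a time.

\emph{Moving the chain.} By A\ref{A5} and the Markov property,
\[
\E_k[\ip{g_k}{e_{k+1}}]=\phi_{\eta_k}(X_k)-\E_k[\phi_{\eta_k}(X_{k+1})].
\]
By A\ref{A2}, A\ref{A6} and $2r\le\gamma_1^{-1}+\gamma_1r^2$, for every $x$,
\begin{equation}\label{eq:size}
|\phi_{\eta_k}(x)|\le L_0(d_0+d_1r)\le B+\tfrac12L_0d_1\gamma_1r^2 .
\end{equation}
So $\psi_{\eta_k}$ differs from $B-\phi_{\eta_k}$ by at most
$\frac12L_0d_1\gamma_1r^2$ everywhere, and therefore
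\begin{equation}\label{eq:chain}
\E_k[\psi_{\eta_k}(X_{k+1})]-\psi_{\eta_k}(X_k)
\le\E_k[\ip{g_k}{e_{k+1}}]+L_0d_1\gamma_1r^2 .
\end{equation}

\emph{Moving the iterate.} Clipping is $1$-Lipschitz, and
$\|\eta_{k+1}-\eta_k\|\le\gamma(r+\sigma)$ by A\ref{A7}. Hence A\ref{A2},
A\ref{A3} and A\ref{A6} give, for every $x$,
\begin{align}
\psi_{\eta_{k+1}}(x)-\psi_{\eta_k}(x)
&\le L_0\|g_{k+1}-g_k\|
+\|g_k\|\,\|P_{\eta_{k+1}}\hH_{\eta_{k+1}}(x)-P_{\eta_k}\hH_{\eta_k}(x)\|
\notag\\
&\le\gamma\big(LL_0+L_1(d_0+d_1r)\big)(r+\sigma)\notag\\
&\le\gamma\big(C_\gamma+(\bar C_h-L_0d_1)r^2\big).\label{eq:iterate}
\end{align}
For the last line, expand the product and use $r\le1+r^2$ in the term that is
linear in $r$.

Apply $\E_k$ to \eqref{eq:mono} and insert \eqref{eq:descent},
\eqref{eq:chain}, and \eqref{eq:iterate} at $x=X_{k+1}$. The two terms
$\gamma\,\E_k[\ip{g_k}{e_{k+1}}]$ cancel. Using $\|e_{k+1}\|\le\sigma$,
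$\gamma\le\gamma_1$ and $\bar C_h\ge L_0d_1$, we are left with
\[
\E_k[W_{k+1}]-W_k\le-\frac{\gamma}{c_1}(r^2-c_0)
+\gamma\gamma_1(L+\bar C_h)r^2+\gamma^2(\sigma^2L+C_\gamma).
\]
As $\gamma_1(L+\bar C_h)\le1/(2c_1)$, this implies \eqref{eq:drift}. \qed

\subsection{Integrability}\label{app:int}

Assumption A\ref{A1} implies $\|h\|\le\sqrt{c_0}+c_1\|\nabla V\|$. By
smoothness, $\nabla V$ and $h$ thus grow at most linearly on $\cH$, and $|V|$
at most quadratically. If $\eta_0$ is bounded, induction on \eqref{eq:sa} shows
that each $\eta_k$ is square integrable in Case~1 and bounded in Case~2. All
the expectations used above are then finite.

For a general $\eta_0$, condition on the event $\{\|\eta_0\|\le R\}$. It
belongs to $\cF_0$, so the assumptions, and hence the theorems, hold under the
conditional law. Now let $R\to\infty$, applying monotone convergence to
$\|h(\eta_N)\|^2$ and to the positive and negative parts of
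$V(\eta_0)-V(\eta_{n+1})$. This proves both theorems whenever $V_{0,n}$ is
defined.

\end{document}
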